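# Quantization Without a Shared Hash: The Exact Limit for Inner Products, and When Sketching Beats It

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner products are routinely computed from compressed vectors. Stochastic quantization rounds each vector with its own coins, while sketching applies a hash that both vectors share. Saedi et al. bounded the variance of a combination of the two and argued, by comparing upper bounds, that it can beat quantization alone. We determine exactly what quantization alone can achieve. Let two vectors in the unit ball of $\mathbb R^n$ be encoded separately in $B$ bits each, with $\sqrt n\ll B=O(n)$. If the encoders share no randomness, the least worst-case mean squared error is $(1+o(1))\,[(1-4^{-B/n})^{-2}-1]/n$. The lower bound covers all encoders and decoders, including biased and nonlinear ones. It remains true when the encoders share a seed with $o(B^6/n^5)$ possible values. In contrast, for $B\le0.906\,n$, a shared choice among $\omega(n)$ projections gives error at most $(1.771\ldots+o(1))/B-1/n$. Thus, at any fixed rate below $0.906$ bits per coordinate, $o(n)$ hash functions give no first-order gain and $\omega(n)$ give a strict gain.

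## 1 Introduction

The cost of a linear layer is dominated by inner products, and two tools are widely used to reduce it. Quantization lowers the precision of each coordinate. Random projection, which underlies randomized parameter sharing, lowers the number of coordinates.

The main theorem of the SS1 paper [1] bounds the variance of each tool and of their composition. The bound for the composition is sometimes the smallest of the three, which suggests that hashing supplies something that quantization cannot. However, the comparison involves one particular quantizer. It leaves open whether a better quantizer would erase the advantage.

The two tools use randomness differently. Rounding coins are drawn independently for each vector, whereas a projection is useful only if both vectors receive the same one. We therefore take *quantization alone* to mean any method whose encoders share no randomness, and we measure hashing by the number $L$ of seeds they may share.

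The key difficulty is that no fixed input distribution can separate these models, since against a fixed distribution all coins can be frozen. The hard inputs must be built from the scheme. We build them by correlating the two vectors most strongly in the directions that the encoders describe least.

Our findings, all for $\sqrt n\ll B=O(n)$, are as follows.

- Without shared randomness, we determine the minimax error with its leading constant. For $B=o(n)$ it is asymptotic to $n/(B\ln4)^2$.
- A shared seed with $o(B^6/n^5)$ values does not change this constant. At constant rate, this covers every $L=o(n)$.
- For $B\le0.906\,n$, a family of $\omega(n)$ projections gives error at most $(1.771\ldots+o(1))/B-1/n$. This improves the combined bound of [1] by a factor $\Omega(\log n)$. At any fixed rate below $0.906$, and also for $B=o(n)$, it beats every scheme without shared randomness.

## 2 Related Work and Background

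**Quantized inner products:** The closest work is that of Ordentlich and Polyanskiy [2]. At fixed rate $R=B/n$, their Theorem 3 attains the worst-case error $[(1-4^{-R})^{-2}-1+o(1)]/n$ using a shared rotation. They also find the distortion-rate function for independent Gaussian inputs, and show that below $R_*\approx0.906$ it is attained by discarding coordinates. The constants in our upper bounds come from their work. Their converse is an average-case bound that never exceeds $1/n$, and it cannot distinguish shared from private coins.

**One-sided bounds:** Safaryan et al. [3] prove the lower bound $1/(4^R-1)$ for unbiased vector compression. Balasubramanian et al. [4] show that $1/(n(4^R-1))$ is the asymptotic minimax error for arbitrary decoders when only one vector is compressed. There the decoder holds the second vector, so coordination between two encoders is not an issue.

**Shared randomness:** With private coins, simultaneous-message protocols for equality need $\Omega(\sqrt n)$ bits [5, 6]. Theorem 1 gives a sharp form of this effect for real inner products. Acharya et al. [7] study the value of limited shared randomness in distribution testing, using perturbations that the channels see poorly. Our hard inputs follow the same principle. To our knowledge, neither the exact private-coin error nor its persistence under a small shared seed was known.

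**Techniques:** Our lower bounds combine a Cramér–Rao argument with the penalized maximum principle used for viscosity solutions [8], and with the integration by parts behind the van Trees inequality [9]. We also select a time at which a gradually revealed Gaussian has stabilized, as in stochastic localization [10]. Our scheme uses the rescaled codeword of DRIVE [11], normalization after projection [12], and Newman's sampling argument [13].

### 2.1 Background on the compression model

Two encoders receive $x,y\in\mathbb R^n$ with $|x|,|y|\le1$, and each sends $B$ bits to a decoder. All three know a random seed that takes at most $L$ values. Each encoder also has unlimited private coins, independent of everything else. The decoder outputs $\hat\rho$. All maps are measurable. Define

$$V(n,B,L)=\inf_{\text{schemes}}\ \sup_{|x|,|y|\le1}\mathbf E(\hat\rho-\langle x,y\rangle)^2 .$$

The case $L=1$ includes stochastic rounding, arbitrary fixed transforms and codebooks, and independent random rotations of the two vectors. Throughout, $F$ is a constant and limits are taken along sequences with

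$$n\to\infty,\qquad B/\sqrt n\to\infty,\qquad B\le Fn. \tag{1}$$

**The bound to be improved:** Theorem 1 of [1] rounds each coordinate to $b\ge 1$ bits and hashes into $m$ buckets, with budget $B=mb$. For some $k\in[1,2]$, it bounds the variance by

$$\left(\frac2{4^b}+\frac n{16^b}\right)\left(1+\frac nm\right)+\frac km. \tag{2}$$

This expression is at least $b(1+n^216^{-b})/B$. Treating $b\ge\frac14\log_2n$ and $b<\frac14\log_2 n$ separately shows that it is at least $(\log_2n)/(4B)$.

## 3 Rounding, Sketching and Quantizing

One scheme gives all our upper bounds. Its parameters are a dimension $m\le n$ and a small constant $\eta>0$. Set

$$B_0=B-\lceil13\log_2n\rceil,\qquad\alpha_0=1-4^{-B_0/m}.$$

The seed selects uniformly among $L$ fixed orthogonal projections $\Pi_\ell$ of rank $m$. For each seed, each encoder has a fixed list of $n^6$ codebooks. A codebook consists of $n^32^{B_0}$ unit vectors in the range of $\Pi_\ell$. Appendix A.4 shows that suitable projections and lists exist.

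**Algorithm 1** Encode($x$, seed $\ell$)

1. Round $x$ stochastically, coordinate by coordinate, to a point $\tilde x$ of the grid $(\eta/\sqrt n)\mathbb Z^n$. If $\tilde x=0$, send the scale $0$.
2. Set $\bar x=\Pi_\ell\tilde x/|\Pi_\ell\tilde x|$.
3. Privately pick a uniformly random codebook from the list. Find its first codeword $c$ with $\langle c,\bar x\rangle\ge\sqrt{\alpha_0}$.
4. Send the indices of the codebook and of $c$. Also send the scale $|\tilde x|/\langle c,\bar x\rangle$, rounded to a multiple of $n^{-2}$. If no such $c$ exists, send the scale $0$.

The decoder outputs the inner product of the two scaled codewords, clipped to $[-4,4]$. Step 1 leaves only $e^{O(n)}$ possible inputs for the projection, which is why about $n$ projections suffice.

## 4 Theoretical aspects of shared hashing

**The limit of quantization alone:** Write

$$\alpha=1-4^{-B/n},\qquad\sigma^2=\frac{\alpha^{-2}-1}{n}.$$

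**Theorem 1** *Assume (1), and suppose that either (a) $L=1$, or (b) $L=o(B^6/n^5)$. Then*

$$V(n,B,L)=(1+o(1))\,\sigma^2 .$$

*The lower bound holds even if the decoder is shown the private coins of both encoders.*

In particular, suppose $\varepsilon\to0$ and $\varepsilon\sqrt n\to\infty$. Without shared randomness, root mean squared error $\varepsilon$ then costs $(1+o(1))\sqrt n/(\varepsilon\ln4)$ bits per vector.

The formula can be read as follows. A message explains a fraction $a_i$ of the variance in direction $i$, and the $a_i$ average at most $\alpha$. An unbiased estimator pays about $a_i^{-2}-1$ for direction $i$. This cost is convex, so it is best to spread the bits evenly. A shared hash escapes the argument, because a direction neglected under one seed can be covered by another. The proof shows that neither a biased decoder nor a small set of seeds offers such an escape.

**Sketching beats every quantizer:** The derivative of $R/(1-4^{-R})^2$ has the sign of $4^R-1-4R\ln2$. So this function has a unique minimum on $(0,\infty)$, at $R_*=0.9063\ldots$, with value $c_*=1.771\ldots$.

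**Theorem 2** *Assume (1).*

*(a) If $B\le R_*n$ and $L/n\to\infty$, then $V(n,B,L)\le(c_*+o(1))/B-1/n$.*

*(b) If $B\le n$ and $B^2/n\le L\le n$, then $V(n,B,L)=O\big(\sqrt{n/L}\,/B\big)$.*

Since $c_*/R<(1-4^{-R})^{-2}$ for $R<R_*$, the two theorems give a threshold.

**Corollary 3** *Let $B/n\to R\in(0,R_*)$. If $L=o(n)$, then $nV(n,B,L)\to(1-4^{-R})^{-2}-1$. If $L/n\to\infty$, then $\limsup nV(n,B,L)\le c_*/R-1$, which is strictly smaller.*

Table 1 evaluates both formulas. For $B=o(n)$ the gap is unbounded, and by Theorem 2(b) it opens as soon as $L\gg B^2/n$.

Table 1: Limiting values of $n$ times the worst-case mean squared error.

| Bits per coordinate | 1/32 | 1/8 | 1/2 | $R_*$ |
|---|---|---|---|---|
| Optimum with $o(n)$ seeds | 555.3 | 38.5 | 3.00 | 0.954 |
| Upper bound with $\omega(n)$ seeds | 55.7 | 13.2 | 2.54 | 0.954 |

**Limitations:** The results are asymptotic. When $B=o(n)$, we do not locate the threshold between $B^6/n^5$ and $B^2/n$ seeds, and we prove no lower bound matching Theorem 2(b). Algorithm 1 searches exponentially large codebooks. Unlike the estimator of [1], it need not be exactly unbiased, although its bias is included in the stated error.

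## 5 Conclusion

We found the exact asymptotic error of inner-product estimation when the two encoders share no randomness and $\sqrt n\ll B=O(n)$. This turns the comparison in [1] into a separation from all such schemes. At fixed rates below $R_*$, the advantage of sketching appears when the number of shared hash functions passes the order of the dimension.

## A Theoretical Results

We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms, and $\langle P,Q\rangle=\operatorname{tr}P^\top Q$. Fix $\eta\in(0,1/4)$. Implied constants may depend on $\eta$ and $F$. By (1), $\alpha\asymp B/n$, $\alpha\sqrt n\to\infty$, and $\alpha^{-2}-1\asymp\alpha^{-2}$.

### A.1 What do two independent messages reveal?

Consider a scheme with worst-case error $V$. For the lower bounds we may assume that $V\le\sigma^2$ and, by clipping, that $|\hat\rho|\le1$.

**Gaussian inputs:** Put $r=(1+2\eta)\sqrt n$. Given $X\in\mathbb R^n$, feed $X/r$ to the encoder if $|X|\le r$, and feed $0$ otherwise. Treat $Y$ likewise, and let

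$$e=r^2\hat\rho-\langle X,Y\rangle .$$

Suppose each of $X,Y$ is Gaussian with mean of norm at most $\eta\sqrt n$ and covariance $sI$, where $s\le1$. They may be coupled arbitrarily, but must be independent of the seed and coins. Each leaves the ball of radius $r$ with probability at most $\exp(-\eta^2n/2)$, and $\mathbf Ee^4$ is polynomial in $n$. Hence, for large $n$,

$$\mathbf Ee^2\le D^2:=r^4V+1,\qquad D=O(\sqrt n/\alpha)=o(n). \tag{3}$$

In both cases of Theorem 1 we will prove

$$(1-\eta)^{-2}D^2\ \ge\ \frac n{(1+\eta)^2\alpha^2}-n-o(n\alpha^{-2}). \tag{4}$$

Dividing by $n^2\sigma^2\asymp n\alpha^{-2}$, and letting $n\to\infty$ and then $\eta\to0$, gives $\liminf V/\sigma^2\ge1$.

**A local inequality:** Fix the seed. Let $X=a+\sqrt sN$ and $Y=b+\sqrt sN'$, where $N,N'$ are independent standard Gaussian vectors. Let $M_i$ be the $i$th message together with its sender's coins. Define

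$$\mu=\mathbf E[N\mid M_1],\quad\nu=\mathbf E[N'\mid M_2],\quad A_1=\mathbf E\mu\mu^\top,\quad A_2=\mathbf E\nu\nu^\top.$$

The matrix $A_1$ depends only on $(a,s)$, and $A_2$ only on $(b,s)$. Since $M_1$ carries at most $B$ bits about $N$, the Gaussian distortion-rate bound [14] gives $\mathbf E|N-\mu|^2\ge n4^{-B/n}$. The same holds for $N'$. Thus

$$0\preceq A_i\preceq I,\qquad\operatorname{tr}A_i\le n\alpha. \tag{5}$$

Let $G(a,b,s)=\mathbf Ee$ be the bias. It is a Gaussian smoothing of a function of polynomial growth. So it is smooth and satisfies $\partial_sG=\frac12\Delta G$, with the Laplacian taken in $(a,b)$. Its mixed Hessian satisfies

$$T:=\nabla_a\nabla_b^\top G=s^{-1}\mathbf E[e\,NN'^\top],\qquad\|T\|_{\mathrm F}^2\le s^{-2}\mathbf Ee^2. \tag{6}$$

The inequality is Bessel's, since the products $N_iN'_j$ are orthonormal.

**Lemma 4** *For every symmetric matrix $\Theta$,*

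$$s^{-2}\mathbf Ee^2\ge2\operatorname{tr}\Theta-\operatorname{tr}(\Theta A_1\Theta A_2)-n+2\langle\Theta-I,T\rangle .$$

*Proof.* Let $Z=N^\top\Theta N'$. The pairs $(N,M_1)$ and $(N',M_2)$ are independent, so $Z_0:=\mathbf E[Z\mid M_1,M_2]=\mu^\top\Theta\nu$. Because $\hat\rho$ is determined by $(M_1,M_2)$, we have $\mathbf E[\hat\rho(Z-Z_0)]=0$. Therefore

$$\mathbf E[eZ_0]=\mathbf E[eZ]+\mathbf E[\langle X,Y\rangle(Z-Z_0)]=s\big(\langle\Theta,T\rangle+\operatorname{tr}\Theta-\operatorname{tr}(A_1\Theta A_2)\big).$$

Here we used $\mathbf EN\mu^\top=A_1$ and $\mathbf E\nu N'^\top=A_2$. The terms involving $a$ or $b$ vanish because $N,N',\mu,\nu$ have mean zero. For $\psi=Z_0-\langle N,N'\rangle$ we obtain

$$\mathbf E[e\psi]=s\big(\langle\Theta-I,T\rangle+\operatorname{tr}\Theta-\operatorname{tr}(A_1\Theta A_2)\big),$$

$$\mathbf E\psi^2=\operatorname{tr}(\Theta A_1\Theta A_2)-2\operatorname{tr}(A_1\Theta A_2)+n.$$

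Now expand $\mathbf E(e-s\psi)^2\ge0$. ∎

The next lemma chooses $\Theta$ to be large where the messages say little.

**Lemma 5** *Let $A_1,A_2$ satisfy (5). Put $\bar A=(A_1+A_2)/2$ and $\Theta=(\bar A+\eta\alpha I)^{-2}$. Then*

$$2\operatorname{tr}\Theta-\operatorname{tr}(\Theta A_1\Theta A_2)\ge\frac n{(1+\eta)^2\alpha^2}.$$

*Moreover, $\|\Theta\|$ and $\|\Theta-I\|$ are at most $(\eta\alpha)^{-2}$, and $\|\Theta A_i\Theta\|\le2(\eta\alpha)^{-3}$.*

*Proof.* Apply $\langle P,Q\rangle\le\|(P+Q)/2\|_{\mathrm F}^2$ to the matrices $\Theta^{1/2}A_i\Theta^{1/2}$. Since $\Theta$ commutes with $\bar A$,

$$\operatorname{tr}(\Theta A_1\Theta A_2)\le\operatorname{tr}(\Theta^2\bar A^2)\le\operatorname{tr}\Theta .$$

Convexity of $t\mapsto t^{-2}$ and (5) give $\operatorname{tr}\Theta\ge n(1+\eta)^{-2}\alpha^{-2}$. The norm bounds follow from $0\prec\Theta\preceq(\eta\alpha)^{-2}I$ and $A_i\preceq2\Theta^{-1/2}$. ∎

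It remains to control $\langle\Theta-I,T\rangle$, which is the term a biased decoder could exploit.

### A.2 Claim: bias cannot help (lower bound in Theorem 1(a))

Let $L=1$ and write $z=(a,b)\in\mathbb R^{2n}$. On the compact set $\{|z|\le\eta\sqrt n,\ 1-\eta\le s\le1\}$, (3) gives $|G|\le D$. Put $\lambda=3D/\eta^2$, and on this set maximize

$$G(z,s)-\lambda|z|^2/n-\lambda(1-s).$$

The value at $(0,1)$ is at least $-D$. If $|z|=\eta\sqrt n$ or $s=1-\eta$, the value is at most $-2D$. So the maximizer has $|z|<\eta\sqrt n$ and $s>1-\eta$. At that point,

$$W:=\frac{2\lambda}nI_{2n}-\nabla_z^2G\succeq0,\qquad\partial_sG\ge-\lambda .$$

The heat equation gives $\Delta G\ge-2\lambda$, so $\operatorname{tr}W\le6\lambda$.

The upper right block of $W$ is $-T$. If $\|U\|\le1$, then both matrices

$$\begin{pmatrix}I&\pm U\\ \pm U^\top&I\end{pmatrix}$$

are positive semidefinite. Pairing them with $W$ gives $|\langle U,T\rangle|\le\frac12\operatorname{tr}W\le3\lambda$.

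Take $\Theta$ from Lemma 5 at the maximizer. Since $D=o(n)$,

$$|\langle\Theta-I,T\rangle|\le9D\eta^{-4}\alpha^{-2}=o(n\alpha^{-2}).$$

Lemmas 4 and 5, together with (3), now give (4). ∎

### A.3 Claim: few seeds cannot help (lower bound in Theorem 1(b))

Let seed $\ell$ have probability $p_\ell$, and index the objects of A.1 by $\ell$. Different seeds need different matrices $\Theta_\ell$, and their biases need not peak at a common point. We therefore replace the maximum by an average over inputs that perturb all $L$ directions at once.

Since $L=o(n\alpha^6)$, the quantity $g=(n\alpha^6/L)^{1/8}$ tends to infinity. Set

$$K=\lceil g/\alpha\rceil,\qquad h=\eta/K,\qquad u=\frac{\alpha^3}{g\sqrt L}.$$

**Step 1: a time at which the encoders are stable.** Fix a seed and an encoder. Let $(X_t)$ be a standard Brownian motion in $\mathbb R^n$ with filtration $\mathcal F_t$. Feed $X_1$ to the encoder, and let $M$ be its message and coins. For $t\le\eta$, define

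$$m_t=\mathbf E\Big[\frac{X_1-X_t}{1-t}\,\Big|\,\mathcal F_t,M\Big],\qquad J_t=\mathbf E[m_tm_t^\top\mid\mathcal F_t].$$

By the Markov property, $(1-t)J_t$ is the matrix $A_i$ of A.1 at the point $(X_t,1-t)$.

For $t<t'\le\eta$, the Brownian bridge formula gives

$$\mathbf E\Big[\frac{X_1-X_{t'}}{1-t'}\,\Big|\,\mathcal F_t,X_1,M\Big]=\frac{X_1-X_t}{1-t}.$$

Hence $\mathbf E[m_{t'}\mid\mathcal F_t,M]=m_t$, and so $\mathbf E[J_{t'}\mid\mathcal F_t]\succeq J_t\succeq0$. It follows that $\mathbf E\langle J_{t'},J_t\rangle\ge\mathbf E\|J_t\|_{\mathrm F}^2$, which gives

$$\mathbf E\|J_{t'}-J_t\|_{\mathrm F}^2\le\mathbf E\|J_{t'}\|_{\mathrm F}^2-\mathbf E\|J_t\|_{\mathrm F}^2 .$$

By (5), $\|J_t\|_{\mathrm F}^2\le2n\alpha$. Telescope over the $K$ intervals of length $h$ in $[0,\eta]$, sum over both encoders, and average over seeds. On some interval $[t,t+h]$, the averaged squared increment is at most $4n\alpha/K$. Fix this $t$.

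Let $A_{i,\ell}$ and $A'_{i,\ell}$ be the matrices at times $t$ and $t+h$. Their difference is $\Delta_{i,\ell}=(1-t-h)(J_{t+h}-J_t)-hJ_t$. Therefore

$$\sum_\ell p_\ell\,\mathbf E\|\Delta_{i,\ell}\|_{\mathrm F}^2=O(n\alpha/K)=O(n\alpha^2/g),\qquad i=1,2. \tag{7}$$

**Step 2: the hard inputs.** Draw $X^0,Y^0$ independently from $\mathcal N(0,tI)$. These points determine $A_{1,\ell}$ and $A_{2,\ell}$ for every $\ell$. Let $\Theta_\ell$ be the corresponding matrix from Lemma 5. Draw independent standard Gaussians $w_1,\dots,w_L$ and put

$$H=u\sum_\ell w_\ell(\Theta_\ell-I),\qquad\Sigma=\tfrac h2\sin H .$$

Given these, draw centered jointly Gaussian vectors $\xi,\xi'$, each with covariance $hI$ and with cross-covariance $\Sigma$. This is possible because $\|\Sigma\|\le h/2$. Finally set $s=1-t-h\ge1-\eta$ and

$$X=X^0+\xi+\sqrt sN,\qquad Y=Y^0+\xi'+\sqrt sN'.$$

Each of $X,Y$ is standard Gaussian, and the pair is independent of the realized seed. Thus (3) gives $\sum_\ell p_\ell\mathbf Ee_\ell^2\le D^2$. Also, each of $(X^0,X^0+\xi)$ and $(Y^0,Y^0+\xi')$ has the law of $(X_t,X_{t+h})$, so (7) applies.

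Condition on $X^0,Y^0,w,\xi,\xi'$. Apply Lemma 4 to seed $\ell$ with the matrix $\Theta_\ell$, at the point $(X^0+\xi,Y^0+\xi',s)$. Averaging gives

$$(1-\eta)^{-2}D^2\ge\sum_\ell p_\ell\,\mathbf E\Big[2\operatorname{tr}\Theta_\ell-\operatorname{tr}(\Theta_\ell A'_{1,\ell}\Theta_\ell A'_{2,\ell})-n+2\langle\Theta_\ell-I,T_\ell\rangle\Big]. \tag{8}$$

**Step 3: removing the primes.** By the norm bounds of Lemma 5, replacing both $A'_{i,\ell}$ by $A_{i,\ell}$ changes the second trace in (8) by at most

$$2(\eta\alpha)^{-3}\sqrt n\,\big(\|\Delta_{1,\ell}\|_{\mathrm F}+\|\Delta_{2,\ell}\|_{\mathrm F}\big)+(\eta\alpha)^{-4}\|\Delta_{1,\ell}\|_{\mathrm F}\|\Delta_{2,\ell}\|_{\mathrm F}.$$

By (7) and Cauchy–Schwarz, the average of this quantity is $O(n\alpha^{-2}g^{-1/2})$. After the replacement, Lemma 5 bounds the first two terms of (8) from below.

**Step 4: the bias term.** Differentiating the matrix exponential gives

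$$\frac{\partial\Sigma}{\partial w_\ell}=\frac{hu}2\operatorname{Re}\int_0^1\exp(\mathrm i\tau H)(\Theta_\ell-I)\exp(\mathrm i(1-\tau)H)\,d\tau=:\frac{hu}2(\Theta_\ell-I+\Lambda_\ell).$$

The exponentials are unitary, and $\|\exp(\mathrm i\tau H)-I\|_{\mathrm F}\le\tau\|H\|_{\mathrm F}$. Hence $\|\Lambda_\ell\|_{\mathrm F}\le(\eta\alpha)^{-2}\|H\|_{\mathrm F}$. Since

$$\mathbf E\|H\|_{\mathrm F}^2\le u^2Ln(\eta\alpha)^{-4}=O(n\alpha^2/g^2),$$

(6) and Cauchy–Schwarz give

$$\sum_\ell p_\ell\,\mathbf E|\langle\Lambda_\ell,T_\ell\rangle|=O\big(\sqrt n\,D/(\alpha g)\big)=O(n\alpha^{-2}/g). \tag{9}$$

Price's formula [15] states that the derivative of $\mathbf Ef(\xi,\xi')$ with respect to the cross-covariance is $\mathbf E\nabla_\xi\nabla_{\xi'}^\top f$. It applies to smooth $f$ whose derivatives grow polynomially. Use it with $f=G_\ell(X^0+\cdot,Y^0+\cdot,s)$, conditionally on $X^0,Y^0,w$. Gaussian integration by parts in $w_\ell$ then gives

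$$\frac{hu}2\,\mathbf E\langle\Theta_\ell-I+\Lambda_\ell,T_\ell\rangle=\mathbf E[w_\ell G_\ell].$$

The right side has absolute value at most $(\mathbf Ee_\ell^2)^{1/2}$. Therefore

$$\sum_\ell p_\ell\,\big|\mathbf E\langle\Theta_\ell-I+\Lambda_\ell,T_\ell\rangle\big|\le\frac{2D}{hu}=O\big(g^2\alpha^{-5}\sqrt{nL}\big)=O(n\alpha^{-2}/g^2). \tag{10}$$

By (9) and (10), the last term of (8) averages to $o(n\alpha^{-2})$. Together with Step 3, this proves (4). ∎

### A.4 How accurate is Algorithm 1?

**Rounding:** The rounding errors are independent and centered, with variance at most $\eta^2/(4n)$. As in [1],

$$\mathbf E(\langle\tilde x,\tilde y\rangle-\langle x,y\rangle)^2\le\frac{\eta^2}{2n}+\frac{\eta^4}{16n}\le\frac{\eta^2}n .$$

Also $|\tilde x|\le1+\eta$. The grid cubes centered at the possible values of $\tilde x$ lie in the ball of radius $3/2$. Comparing volumes shows that there are at most $(7/\eta)^n$ such values.

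**Projection:** Let $\Pi$ be a uniformly random projection of rank $m$, and put $\Xi=(n/m)\Pi-I$. Take unit vectors $x,y$ with inner product $\rho$. The error in the cosine is

$$\epsilon=\frac{\rho+x^\top\Xi y}{\sqrt{(1+x^\top\Xi x)(1+y^\top\Xi y)}}-\rho .$$

It vanishes if $|\rho|=1$. Otherwise, let $d$ be the operator norm of $\Xi$ compressed to the plane of $x$ and $y$. For every unit $v$ and $\tau>0$, [16, Lemma 2.2] gives

$$\mathbf P(|v^\top\Xi v|>\tau)\le2\exp(-cm\min(\tau,\tau^2)).$$

By polarization, $d$ has the same tail up to absolute constants. In particular, $\mathbf Ed^4=O(m^{-2})$.

Let $e_1,e_2$ be the unit vectors along $x+y$ and $x-y$, and let $v_\pm=(e_1\pm e_2)/\sqrt2$. For $d\le1/2$, Taylor expansion gives

$$\epsilon=x^\top\Xi y-\tfrac\rho2(x^\top\Xi x+y^\top\Xi y)+O(d^2)=(1-\rho^2)\,v_+^\top\Xi v_-+O(d^2).$$

The same estimate holds for $d>1/2$, because $|\epsilon|\le2$. It also shows that $|\epsilon|=O(d)$. Since $|\epsilon|\le2$, the variable $m\epsilon^2$ has an exponential tail with absolute constants.

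The variable $q=v_+^\top\Pi v_+$ has the $\mathrm{Beta}(m/2,(n-m)/2)$ law. The part of $\Pi v_+$ orthogonal to $v_+$ has squared norm $q(1-q)$ and uniform direction. Hence

$$\mathbf E(v_+^\top\Xi v_-)^2=\frac{n^2}{m^2}\cdot\frac{m(n-m)}{n(n+2)(n-1)}\le\frac1m-\frac1n,$$

and so $\mathbf E\epsilon^2\le1/m-1/n+O(m^{-3/2})$.

Draw $L$ projections independently. By Bernstein's inequality [17, Theorem 2.8.1], the average of $m\epsilon_\ell^2$ exceeds its mean by $\tau$ with probability at most $\exp(-cL\min(\tau,\tau^2))$. Take a union bound over all pairs of nonzero values of $\tilde x,\tilde y$. We obtain projections that annihilate none of these points and satisfy, for every pair,

$$\frac1L\sum_\ell\epsilon_\ell^2\le P:=\frac1m-\frac1n+O(m^{-3/2})+\frac{C_\eta}m\Big(\sqrt{\frac nL}+\frac nL\Big). \tag{11}$$

When $m=n$ there is no projection error, and we take $P=0$.

**Quantization:** Suppose first that each encoder uses a fresh codebook of independent uniform unit vectors. A cap of angular radius $\phi<\pi/2$ projects onto an $(m-1)$-dimensional ball of radius $\sin\phi$. So its normalized measure is at least $\sin^{m-1}\phi/(2m)$.

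The cap in Step 3 has $\sin\phi=2^{-B_0/m}$, and hence measure at least $2^{-B_0}/(2n)$. The codebook misses it with probability at most $\exp(-n^2/2)$. Otherwise $c$ is uniform in the cap, and

$$c/\langle c,\bar x\rangle=\bar x+\zeta,\qquad|\zeta|^2\le\tau^2:=\alpha_0^{-1}-1,$$

where $\zeta$ is rotation invariant in $\bar x^\perp$. Thus $\mathbf E\zeta=0$ and $\mathbf E\zeta\zeta^\top\preceq\tau^2I/(m-1)$. The second encoder has an independent error $\zeta'$ with the same properties. So $\langle\bar x+\zeta,\bar y+\zeta'\rangle$ has mean $\langle\bar x,\bar y\rangle$ and variance at most

$$\frac{2\tau^2+\tau^4}{m-1}=\frac{\alpha_0^{-2}-1}{m-1}.$$

For large $n$ we have $\alpha_0\ge1/n$, so each scale is at most $2\sqrt n$. Rounding the scales changes the output by $O(n^{-3/2})$. Clipping does not increase the error, and missed caps contribute an exponentially small amount.

**Fixing the codebooks:** For each seed, draw the two lists of $n^6$ codebooks independently. Fix a pair of grid points, and average the squared error about $\langle\tilde x,\tilde y\rangle$ over the two private choices. Changing one codebook changes this average by $O(n^{-6})$.

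By the bounded differences inequality [17, Theorem 2.9.1], the average exceeds its mean by $n^{-2}$ with probability $\exp(-\Omega(n^2))$. A union bound over grid pairs gives good lists for each seed. The two indices and the scale use at most $B_0+12\log_2n+3\le B$ bits.

**Combining the errors:** Minkowski's inequality now gives

$$\sqrt{V(n,B,L)}\le\frac\eta{\sqrt n}+O\Big(\frac1n\Big)+(1+\eta)^2\Big(P+\frac{\alpha_0^{-2}-1}{m-1}\Big)^{1/2}. \tag{12}$$

Since $B_0/B\to1$, concavity gives $\alpha_0=(1-o(1))(1-4^{-B/m})$. Three choices of $m$ complete the proofs.

- **Upper bound in Theorem 1.** Take $m=n$ and ignore the seed. The last bracket in (12) is $(1+o(1))\sigma^2$, and $\sigma^2\ge c/n$ with $c>0$ depending only on $F$. Let $n\to\infty$ and then $\eta\to0$.
- **Theorem 2(a).** Take $m=\lfloor B/R_*\rfloor$. Since $n/L\to0$, the bracket is $(c_*+o(1))/B-1/n$. This is at least a constant multiple of $1/B$, and hence of $1/n$. Let $n\to\infty$ and then $\eta\to0$.
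- **Theorem 2(b).** Take $\eta=1/5$ and $m=\lfloor B\sqrt{n/L}\rfloor$, so that $B\le m\le n$. Then $\alpha_0=\Omega(B/m)$, and (11) and (12) give $V=O\big(n/(mL)+m/B^2\big)=O\big(\sqrt{n/L}\,/B\big)$. ∎
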